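# Consensus in multi-agent systems with non-periodic sampled-data exchange and switching topology: which sampling sequences work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study double integrators under a PD-type protocol in which each agent knows its own state continuously and receives those of its neighbors at common sampling instants. The topology may change at every such instant, and the sampling intervals are bounded above and away from zero. We ask which sampling sequences give consensus for every number of agents and every sequence of connected graphs. The answer is that the negative part of an explicit scalar kernel must have zero mean. This condition is necessary for all positive gains, even if the graphs are relabelings of one undirected graph with arbitrarily small nontrivial eigenvalues. It is sufficient, even for rooted directed graphs, for all damping ratios outside a countable subset of $(0,1/3)$. No sequence works if $k_d^2\ge 4k_p$. Otherwise, constant or i.i.d. intervals work exactly when they are multiples of the damped period of the agents. We also compute the exact jitter tolerance and the exact infimum of the longest interval. The latter exceeds three quarters of that period, so fast sampling never works.

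## I. Introduction

Consensus protocols allow groups of robots, vehicles or sensors to agree on a common value through local communication. In applications messages arrive at irregular times, and the set of neighbors changes from one message to the next. For first-order averaging, switching among connected graphs is harmless, because each agent stays in the convex hull of the current values [3], [4]. Second-order agents overshoot, and this argument is no longer available.

Non-periodic sampling is usually handled by Lyapunov–Krasovskii methods, which give an upper bound on the admissible intervals [5], [6]. Sufficient conditions for sampled-data consensus of double integrators under switching appear in [7], [8]. Sevim and Goren-Sumer [9] treat nonuniform sampling and switching balanced graphs, with gains designed from bounds on the Laplacian eigenvalues. Other protocols are designed specifically to tolerate intermittent communication [10], [11]. Zareh *et al.* [1], [2] studied the plain PD rule with continuous knowledge of the agent's own state and sampled data from its neighbors. For a fixed but unknown undirected graph, [1] gives LMIs that involve only the gains, a bound $\bar\tau$ on the intervals, and a bound $\bar\lambda$ on the second largest eigenvalue of the weighted adjacency matrix.

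Since those LMIs cover many graphs at once, it is natural to let the graph change at each exchange and to ask which sampling sequences still guarantee consensus. In this paper we answer this question for intervals in a compact subset of $(0,\infty)$, apart from an explicit degenerate case that cannot occur for damping ratio at least $1/3$. To our knowledge, no necessary and sufficient condition of this kind was known. The answer reverses the picture for fixed graphs: no bound $\bar\lambda>0$ helps, and the relevant restriction on $\bar\tau$ is a *lower* bound. The sequences given by our condition also work on all rooted directed graphs. In contrast, continuous exchange is unstable on long directed rings for any fixed gains [12].

The sufficiency proof builds on the convexity arguments of [3], [4]. The necessity proof combines two known ideas: sign-matched inputs, from $\ell^1$ robustness theory [13], and fluctuating degrees, which are known to slow down averaging and random walks [14], [15].

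Section II introduces notation and Section III states the problem. Section IV proves the criterion and its consequences. Section V gives a numerical example and Section VI concludes.

## II. Notation and Preliminaries

In a directed graph on $\{1,\dots,n\}$, $\mathcal N_i$ is the set of agents from which $i$ receives data. If there are none, we set $\mathcal N_i=\{i\}$. The weighted adjacency matrix $W$ has entries $1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and zero otherwise. For a connected undirected graph its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$.

A graph is *rooted* if some node, called a root, has a directed path to every other node. A nonempty set $S$ with $\mathcal N_i\subseteq S$ for all $i\in S$ contains every root.

Fix gains $k_p,k_d>0$, and let $\zeta=k_d/(2\sqrt{k_p})$ be the damping ratio. Define $\phi$ and $g$ on $\mathbb R$ by
$$\ddot\phi+k_d\dot\phi+k_p\phi=0,\qquad \phi(0)=0,\quad \dot\phi(0)=1,\qquad g=\dot\phi .$$
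The functions $\phi,g,\dot g$ decay exponentially as $t\to+\infty$. Since $g^2+k_p\phi^2$ has derivative $-2k_dg^2$, we have $|g(t)|<1$ for $t>0$.

If $\zeta\ge1$, then $g(t)<0$ for all large $t$. If $\zeta<1$, put
$$\sigma=\frac{k_d}2,\quad \omega=\sqrt{k_p-\sigma^2},\quad \vartheta=\arcsin\zeta,\quad P=\frac{2\pi}\omega,\quad r=e^{-\sigma P}.$$
We call $P$ the *damped period*. In this case
$$g(t)=e^{-\sigma t}\,\frac{\cos(\omega t+\vartheta)}{\cos\vartheta},\qquad g(t+P)=r\,g(t).\tag{1}$$
Let $\ell_0=(\pi/2-\vartheta)/\omega<P/4$. Formula (1) gives the following facts.

- Both $g(t)$ and $g(-t)$ are nonnegative if and only if $t$ is within $\ell_0$ of $P\mathbb Z$.
- On $[0,\ell_0]$, $g$ decreases from $1$ to $0$ with $\dot g<0$. Let $\ell_1\in(0,\ell_0)$ solve $g(\ell_1)=r$.
- On $(\ell_0-P/2,\ell_0)$, $g$ is positive and strictly log-concave, and it vanishes at both ends. Hence $g(-\ell_2)=1$ for a unique $\ell_2\in(0,P/2-\ell_0)$. In this range, $g(-\ell)>1$ exactly when $\ell<\ell_2$.

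A set $H\subset(0,\infty)$ is *degenerate* if $\zeta<1$ and there are $h,h'\in H$ with
$$g(-h)=g(-h')=1,\qquad h+h'\in P\mathbb Z.\tag{2}$$

**Lemma 1.** *Degenerate sets exist only for $\zeta$ in a countable subset of $(0,1/3)$. For $1/3\le\zeta<1$ one has $\ell_2>\ell_0$.*

*Proof:* With $\beta=\arccos\zeta$, formula (1) gives $g(-\ell_0)=2\zeta e^{\beta\cot\beta}$. This increases with $\zeta$ and exceeds $1.03$ at $\zeta=1/3$, which proves the second claim.

Suppose (2) holds. Then $h\notin P\mathbb Z$ and $g(\pm h)>0$. Up to exchanging $h$ and $h'$, we can write $h=mP+\ell$ and $h'=m'P-\ell$ with $0<\ell<\ell_0$ and integers $m\ge0$, $m'\ge1$. Then (2) reads
$$g(\ell)=r^{m'},\qquad g(-\ell)=r^m .$$
Rescale time so that $k_p=1$. For fixed $m,m'$, the first equation defines $\ell$ as an analytic function of $\zeta\in(0,1)$. Thus $g(-\ell)-r^m$ is analytic in $\zeta$. It is positive for $\zeta\ge1/3$, so its zeros are isolated and lie in $(0,1/3)$. $\square$

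## III. Problem Statement

Let $t_0<t_1<\dots$ be the sampling instants. **Throughout, the intervals $h_k=t_{k+1}-t_k$ belong to a compact set $H\subset(0,\infty)$**, and $\underline\tau=\min H$. The positive lower bound is an assumption not made in [1].

At time $t_k$ the agents communicate over a graph with weighted adjacency matrix $W_k$. For $t\in[t_k,t_{k+1})$ the protocol of [1] reads
$$\dot x=v,\qquad \dot v=W_k\big(k_px(t_k)+k_dv(t_k)\big)-k_px-k_dv.\tag{3}$$
Consensus means that $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$. We call the sampling sequence *universal* if (3) reaches consensus for every $n$, every sequence of connected undirected graphs, and every initial state.

Put $w=x+(k_d/k_p)v$ and $u^k=W_kw(t_k)$. Then (3) becomes
$$\dot w_i=v_i+k_d(u_i^k-w_i),\qquad \dot v_i=k_p(u_i^k-w_i).$$
Each agent is an exponentially stable linear system driven by $u_i^k$, and the step response of $w_i$ is $1-g$. By superposition, for $l\le k$,
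$$w(t_k)=g(t_k-t_l)\,w(t_l)+\phi(t_k-t_l)\,v(t_l)+\sum_{j=l}^{k-1}K_{kj}\,u^j,\tag{4}$$
where
$$K_{kj}=f_j(t_k),\qquad f_j(t)=g(t-t_{j+1})-g(t-t_j).$$
The kernel satisfies
$$\sum_{j=l}^{k-1}K_{kj}=1-g(t_k-t_l),\qquad K_{k,k-1}\ge a:=\min_{h\in H}\big(1-g(h)\big)>0.\tag{5}$$
Its negative mass at step $k$ is
$$\nu_k=\sum_{j=0}^{k-1}\max\{-K_{kj},0\}.$$
Our aim is to show that universality is governed by the condition
$$\lim_{N\to\infty}\frac1N\sum_{k=1}^N\nu_k=0.\tag{C}$$

## IV. Convergence properties

### A. Stability analysis

We first show that a violation of (C) can be exploited by relabeling a single graph. Let $\mathcal F_{L,m}$ be the undirected graph formed by:

- a clique of $m$ nodes;
- two *hubs*, each adjacent to all clique nodes but not to each other;
- $L$ leaves attached to each hub.

Its weighted adjacency matrix satisfies
$$1+\sum_{i\ge2}\lambda_i^2=\operatorname{tr}W^2=\frac{m(m-1)}{(m+1)^2}+\frac{4m}{(m+1)(m+L)}+\frac{4L}{m+L}.\tag{6}$$
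For fixed $L$, all nontrivial eigenvalues therefore tend to zero as $m\to\infty$. Below we write $\operatorname{osc}w=\max_iw_i-\min_iw_i$.

**Theorem 2.** *Suppose (C) fails. Then there is $L$ such that, for every $m\ge1$, some sequence of graphs isomorphic to $\mathcal F_{L,m}$ and some initial state give*
$$\limsup_{k\to\infty}\frac1k\log\operatorname{osc}w(t_k)>0 .$$

*Proof:* *Construction.* Keep $m$ agents permanently in the clique. Divide the other $2(L+1)$ agents into pairs numbered modulo $L+1$. At step $k$, pair $k$ provides the hubs, and the two members of every other pair are leaves of different hubs.

Start with $w=\pm1$ on pair $0$ and all other coordinates of $(w,v)$ equal to zero. Exchanging the members of all pairs simultaneously is an automorphism of each graph. Hence partners always have opposite states, and the clique stays at zero.

Let $k^-=\max\{k-L,0\}$. The members of pair $k$ are leaves at steps $k^-,\dots,k-1$. At time $t_{k^-}$, choose a member $b_k$ of this pair for which
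$$g(t_k-t_{k^-})\,w_{b_k}(t_{k^-})+\phi(t_k-t_{k^-})\,v_{b_k}(t_{k^-})\ge0 .$$
This is possible because the partners have opposite states. At each step $j\in[k^-,k-1]$, attach $b_k$ to the hub $b_j$ if $K_{kj}\ge0$, and to the other hub otherwise. These rules define the graphs recursively.

Put $y_k=w_{b_k}(t_k)$. The input of a leaf is the value of its hub, so (4) gives
$$y_0=1,\qquad y_k\ge\sum_{j=k^-}^{k-1}|K_{kj}|\,y_j\quad(k\ge1).\tag{7}$$
By (5), every $y_k$ is positive. Also $\operatorname{osc}w(t_k)\ge2y_k$.

*Growth.* Let $\Gamma(s)=\int_s^\infty|\dot g|$ and $\Gamma_0=\Gamma(0)$. Then $\Gamma$ decays exponentially, $|g(s)|\le\Gamma(s)$, and
$$\sum_{j<l}|K_{kj}|\le\Gamma(t_k-t_l)\qquad(l\le k).$$
In particular $\nu_k\le\Gamma_0$. Put $\varepsilon=\Gamma(L\underline\tau)$, and take $L$ so large that $3\varepsilon<1$. For $k\ge L$ let $R_k=\sum_{j=k-L}^{k-1}|K_{kj}|$, so that $a\le R_k\le\Gamma_0$. By (5),
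$$R_k\ge(1-\varepsilon)+2(\nu_k-\varepsilon)\ge(1+2\nu_k)(1-3\varepsilon).\tag{8}$$

Consider the Markov chain that starts at $N\ge L$, jumps from $k\ge L$ to $j\in[k-L,k-1]$ with probability $|K_{kj}|/R_k$, and stops once it is below $L$. Let $\pi_k$ be the probability that it visits $k$. Taking logarithms in (7), using concavity and iterating, we get
$$\log y_N\ge\sum_{k=L}^N\pi_k\log R_k+\min_{j<L}\log y_j.\tag{9}$$

Choose $L_0$, independently of $L$, with $\sum_{l>L_0}\Gamma(l\underline\tau)\le a/2$. Let $L\le k\le N$. The chain can miss $\{k,\dots,k+L_0\}$ only by jumping from some $i>k+L_0$ to a state below $k$. This has probability at most $\sum_{i>k+L_0}\Gamma(t_i-t_k)/a\le1/2$. Each unit step down has probability at least $a/\Gamma_0$. Therefore
$$\pi_k\ge p:=\tfrac12(a/\Gamma_0)^{L_0},$$
and $p$ does not depend on $L$ or $N$.

Since $\log(1+2\nu_k)\ge2\nu_k/(1+2\Gamma_0)$, inequalities (8) and (9) yield
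$$\limsup_{N\to\infty}\frac{\log y_N}N\ge\frac{2p}{1+2\Gamma_0}\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\nu_k+\log(1-3\varepsilon).$$
The first term on the right is positive and independent of $L$. The second tends to zero as $L\to\infty$. $\square$

For the converse we use two-sided sequences $(h_k)\in H^{\mathbb Z}$. Such a sequence is *positive* if $K_{kj}\ge0$ for all $j<k$. It is *locked* if $K_{kj}\ge0$ for all $j,k\in\mathbb Z$. A *limit of shifts* is a coordinatewise limit of sequences $(h_{k+k_s})_k$ as $s\to\infty$. Such limits exist along subsequences by compactness, and they preserve both properties.

**Lemma 3.** *If $\zeta\ge1$, there is no positive sequence. If $\zeta<1$, every positive sequence has a locked limit of shifts. For a locked sequence,*
$$g(t_k-t_j)\ge1\quad\text{for } j\ge k,\tag{10}$$
*and one can write $t_k=m_kP+\theta_k$ with $m_k\in\mathbb Z$ and $|\theta_k-\theta_j|\le\ell_0$ for all $j,k$.*

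*Proof:* For a positive sequence, $g(t_k-t_l)=\sum_{j<l}K_{kj}\ge0$ whenever $l\le k$. This is impossible if $\zeta\ge1$.

Let $\zeta<1$. Choose $k_s\to+\infty$ such that the shifts converge, $t_{k_s}$ converges modulo $P$, and $k_{s+1}-k_s\to\infty$. Denote the limiting instants by $t'_k$, and write $t_{k_{s+1}}-t_{k_s}=n_sP+o(1)$ with integers $n_s$. For any fixed $j,k$ and large $s$, (1) gives
$$0\le r^{-n_s}K_{k_{s+1}+k,\;k_s+j}\longrightarrow g(t'_k-t'_{j+1})-g(t'_k-t'_j).$$
So the limit is locked.

For a locked sequence, $j\mapsto g(t_k-t_j)$ is nondecreasing on $\mathbb Z$. It equals $1$ at $j=k$ and tends to $0$ as $j\to-\infty$. This gives (10), and also $g(\pm(t_k-t_j))\ge0$. Hence any two instants are within $\ell_0$ of each other modulo $P$. Choose the $\theta_k$ within $\ell_0$ of $\theta_0$. Then $|\theta_k-\theta_j|\le2\ell_0<P/2$, which forces $|\theta_k-\theta_j|\le\ell_0$. $\square$

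Define
$$D_k=\operatorname{osc}w(t_k)+\max_i|v_i(t_k)|.$$
This is a norm of the state modulo the line of equilibria $(w,v)=(\gamma\mathbf 1,0)$.

**Lemma 4.** *Let $H$ be nondegenerate and fix $n$. There is $N$ such that $D_N\le D_0/2$ for every positive sequence in $H^{\mathbb Z}$, every sequence of rooted graphs, and every initial state.*

*Proof:* By Lemma 3 we may assume $\zeta<1$.

*Step 1: boundedness.* Start at step $l$, and translate the positions so that $\max_i|w_i(t_l)|\le D_l$. In (4), the coefficients $g(t_k-t_l)$ and $K_{kj}$ are nonnegative and sum to one. Thus the running maximum of $\max_i|w_i(t_k)|$ increases at step $k$ by at most $|\phi(t_k-t_l)|D_l$. These increments have a uniformly bounded sum, because $h_k\ge\underline\tau$.

The inputs are therefore bounded by a constant times $D_l$. So are the velocities, since each agent is a stable system. In particular, there is a constant $C$ with $D_k\le CD_l$ for all $k\ge l$.

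*Step 2: a limiting solution.* Suppose the lemma is false. For each $N$ there is then an example with $D_0=1$ and $D_N>1/2$. By Step 1, $D_k\ge1/(2C)$ for $0\le k\le N$, and the translated states are uniformly bounded.

Shift the index by $\lfloor N/2\rfloor$ and pass to a limit along a subsequence. This is possible because there are finitely many graphs on $n$ nodes. We obtain a positive sequence, rooted graphs, and a bounded two-sided solution with $D_k\ge1/(2C)$ for all $k\in\mathbb Z$. These properties persist under further limits of shifts. Letting $l\to-\infty$ in (4) gives
$$w(t_k)=\sum_{j<k}K_{kj}W_jw(t_j),\qquad\sum_{j<k}K_{kj}=1.\tag{11}$$

Let $\overline w=\sup_{i,k}w_i(t_k)$. After a limit of shifts, this value is attained at $k=0$. By (11) and $K_{k,k-1}>0$, it is then attained at every $k\le0$. After a limit of shifts toward $-\infty$, it is attained at every $k$.

Repeat this argument for the infimum $\underline w$ of the resulting solution, and then apply Lemma 3. We may thus assume that the sequence is locked and that
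$$\max_iw_i(t_k)=\overline w,\qquad \min_iw_i(t_k)=\underline w\qquad\text{for all }k.$$
If $\overline w=\underline w$, all inputs are constant. The bounded two-sided solution is then an equilibrium, so $D_k=0$, which is impossible. Hence $\underline w<\overline w$.

*Step 3: labels.* Label step $k$ by the pair $(S_k^+,S_k^-)$ of sets of agents attaining $\overline w$ and $\underline w$. These sets are nonempty and disjoint. We claim that
$$K_{kj}=0\quad\text{whenever } j<k \text{ have the same label}.\tag{12}$$
Indeed, suppose $K_{kj}>0$. By (11), all step-$j$ neighbors of an agent in $S_k^+=S_j^+$ lie in $S_j^+$. The same holds for $S_j^-$. Both sets then contain a root of the $j$-th graph, a contradiction.

*Step 4: phases.* Let $I$ be the smallest closed interval containing the numbers $\theta_k$ of Lemma 3. Its length is less than $P/2$. Each $f_j$ is a damped sinusoid with $f_j(t+P)=rf_j(t)$, and it is not identically zero, by (5). Its zeros are therefore simple and spaced by $P/2$. Since the sequence is locked, $f_j\ge0$ at both endpoints of $I$. So $f_j$ has at most one zero in $I$, and such a zero is an endpoint.

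There are finitely many labels. Hence every sufficiently large $j$ shares its label with some $j'<j$ and some $k>j$. By (12), $f_{j'}(\theta_j)=f_{j'}(\theta_k)=0$. Thus $\theta_j=\theta_k$, and this point is an endpoint of $I$. Also by (12), $f_j(\theta_k)=0$. It follows that $f_j(t_j)=0$, that is,
$$g(-h_j)=1 .$$
This excludes $h_j\in P\mathbb Z$, so $\theta_{j+1}\ne\theta_j$. The phases therefore eventually alternate between the two endpoints of $I$, and $h_j+h_{j+1}\in P\mathbb Z$. This is (2), contrary to the assumption on $H$. $\square$

### B. Consensus among agents

We can now prove the main result. By Lemma 1, its hypothesis on $H$ is automatic for all $\zeta$ outside a countable subset of $(0,1/3)$.

**Theorem 5.** *Let $H$ be nondegenerate and fix any $\bar\lambda\in(0,1)$. The following are equivalent.*

1. *Condition (C) holds.*
2. *For every $n$, every sequence of rooted directed graphs and every initial state, there is $\gamma\in\mathbb R$ such that $x(t)\to\gamma\mathbf 1$ and $v(t)\to0$ exponentially.*
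3. *The sampling sequence is universal.*
4. *Consensus is reached from every initial state, for every sequence of mutually isomorphic connected undirected graphs with $\max_{i\ge2}|\lambda_i|\le\bar\lambda$.*

*The implications $2\Rightarrow3\Rightarrow4\Rightarrow1$ also hold for degenerate $H$.*

*Proof:* The implications $2\Rightarrow3\Rightarrow4$ are immediate. Theorem 2 and (6) give $4\Rightarrow1$.

Assume (C), fix $n$, and take $N$ from Lemma 4. The $N$-step transition map is continuous in the intervals, and there are finitely many strings of $N$ graphs. Hence there is a relatively open set $\mathcal U\subseteq H^N$ with two properties:

- it contains every string of $N$ consecutive intervals of a positive sequence;
- $D_{k+N}\le\frac34D_k$ for all rooted graphs whenever $(h_k,\dots,h_{k+N-1})\in\mathcal U$.

For arbitrary strings, $D_{k+N}\le C_1D_k$ with a constant $C_1$.

We claim that there is an integer $J$ such that $(h_k,\dots,h_{k+N-1})\in\mathcal U$ whenever
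$$k\ge J\quad\text{and}\quad \nu_i\le1/J\ \text{ for all }|i-k|\le J.\tag{13}$$
Otherwise, take a counterexample $k_J$ for each $J$ and a limit of the shifts by $k_J$. Since $K_{ij}\ge-\nu_i$ for $j<i$, this limit is a positive sequence. One of its strings lies outside $\mathcal U$, a contradiction.

By (C), the indices $k$ violating (13) have density zero. Splitting the steps into blocks of length $N$, we obtain
$$\limsup_{k\to\infty}\frac1k\log D_k\le\frac1N\log\frac34 .$$
On $[t_k,t_{k+1}]$ the state changes by at most a constant times $D_k$. It therefore converges exponentially, and its limit has the form $(\gamma\mathbf 1,0)$. $\square$

*Remark.* The hypothesis on $H$ cannot be dropped. Let the intervals alternate between $h$ and $h'$ satisfying (2). Then $K_{kj}=0$ for even $k-j$ and $K_{kj}>0$ for odd $k-j$, so (C) holds. Yet for two connected agents, the bounded response to the inputs $u_1^k=-u_2^k=(-1)^{k+1}$ has $w_1(t_k)=-w_2(t_k)=(-1)^k$. This is a solution of (3) that does not reach consensus.

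### C. Universal sampling sequences

We now make the criterion explicit. The next result holds for all positive gains, with no exceptional damping ratios.

**Theorem 6.** *Consider sequences whose intervals are bounded above and away from zero. If $k_d^2\ge4k_p$, none is universal. If $k_d^2<4k_p$, the following hold.*

*(a) Let the intervals be i.i.d. with compact support $H\subset(0,\infty)$. If $H\subset P\mathbb Z$, the sequence is almost surely universal. Otherwise it is almost surely not universal. In particular, a constant interval $h$ is universal if and only if $h\in P\mathbb Z$.*

*(b) If $0\le\ell<\ell_1$, every sequence $t_k=kP+\theta_k$ with $\theta_k\in[0,\ell]$ is universal. If $\ell>\ell_1$, some such sequence is not.*

*(c) The infimum of $\sup_kh_k$ over all universal sequences is*
$$\tau^*=P-\min\{\ell_1,\ell_2\}>\tfrac34P .$$

*Proof:* A universal sequence satisfies (C), by Theorem 5. For each $J$ there is then an index $k_J$ satisfying (13), and a limit of the corresponding shifts is a positive sequence. By Lemma 3, this is impossible if $\zeta\ge1$. Assume $\zeta<1$ from now on.

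(a) If $H\subset P\mathbb Z$, then (1) gives $K_{kj}>0$ for $j<k$, and $H$ is nondegenerate. Theorem 5 applies.

Otherwise choose $h\in H\setminus P\mathbb Z$. The numbers $\cos(l\omega h+\vartheta)$, $l\ge0$, have Cesàro mean zero, while their squares have positive Cesàro mean. So they cannot all be nonnegative, and $g(lh)<0$ for some $l\ge1$. Almost surely, runs of $l$ consecutive intervals close to $h$ occur with positive frequency. At the end $t_k$ of such a run, for large $k$,
$$\nu_k\ge-\sum_{j<k-l}K_{kj}=g(t_k-t_0)-g(t_k-t_{k-l})\ge\tfrac12|g(lh)| .$$
Hence (C) fails.

(b) Here
$$K_{kj}=r^{k-j-1}\big[g(\theta_k-\theta_{j+1})-r\,g(\theta_k-\theta_j)\big].\tag{14}$$
Let $\chi=\log g$, so that $\dot\chi(t)=-\sigma-\omega\tan(\omega t+\vartheta)$. On $[0,\ell_0)$ the function $|\dot\chi|$ is increasing, and $|\dot\chi(-t)|\le|\dot\chi(t)|$.

If $\ell<\ell_1$, the variation of $\chi$ over any interval of length $\ell$ containing $0$ is therefore at most
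$$\int_0^\ell|\dot\chi|=-\log g(\ell)<-\log r .$$
Both arguments in (14) lie in $[\theta_k-\ell,\theta_k]$, so $K_{kj}>0$. The same estimate gives $g(-h)=g(P-h)/r>1$ on $H=[P-\ell,P+\ell]$, so this set is nondegenerate. Theorem 5 applies.

If $\ell>\ell_1$, let $\theta_k$ alternate between $0$ and some $\ell'$ with $\ell_1<\ell'<\min\{\ell,\ell_0\}$. For every second $k$, we have $K_{k,k-2}=r\,(g(\ell')-r)<0$. Hence (C) fails.

(c) Let $0<\ell<\min\{\ell_1,\ell_2\}$, and let the intervals alternate between $\ell$ and $P-\ell$. Both satisfy $g(-h)>1$, so $H=\{\ell,P-\ell\}$ is nondegenerate. Moreover,
$$f_j(t_j)=g(-h_j)-1>0,\qquad f_j(t_{j+1})=1-g(h_j)>0 .$$
Every $t_k$ is congruent to $t_j$ or $t_{j+1}$ modulo $P$, so all $K_{kj}$ are positive. This sequence is universal, and the infimum is at most $\tau^*$.

Conversely, suppose a universal sequence has $h_k\le P-\ell$ for all $k$, with $\ell>0$. By the first paragraph and Lemma 3, there is a locked sequence with the same bound. Write $t_k=m_kP+\theta_k$ as in that lemma. Since $0<h_k<P$, we have $m_{k+1}-m_k\in\{0,1\}$, so every integer $m$ occurs.

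Let $\alpha_m\le\beta_m$ be the first and last values of $\theta_k$ with $m_k=m$. The interval from group $m$ to group $m+1$ has length $P-(\beta_m-\alpha_{m+1})$. Hence
$$\ell\le\beta_m-\alpha_{m+1}\le\ell_0 .$$
Applying (10) across this interval gives $g(\beta_m-\alpha_{m+1})\ge r$, so $\ell\le\ell_1$.

Applying (10) to the first and last instants of group $m$ gives $g(-(\beta_m-\alpha_m))\ge1$, so $\beta_m-\alpha_m\le\ell_2$. Therefore $\alpha_{m+1}-\alpha_m\le\ell_2-\ell$ for every $m$. Since the $\alpha_m$ are bounded, $\ell\le\ell_2$.

Finally, $\tau^*>3P/4$ because $\ell_1<\ell_0<P/4$. $\square$

## V. Numerical example

Take $k_p=k_d=1$, as in [1], and $h_k=1$. Formula (1) gives $g(1)\approx0.1262$ and $g(2)\approx-0.2687$.

On a fixed graph, the mode associated with the eigenvalue $\lambda$ has, in the coordinates $(w,v)$, the transition matrix
$$\begin{bmatrix}g(1)+\lambda(1-g(1))&\phi(1)\\-(1-\lambda)\phi(1)&g(1)+\phi(1)\end{bmatrix}.$$
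Its trace is approximately $0.786+0.874\lambda$ and its determinant is approximately $0.368+0.292\lambda$. It is Schur stable for every $\lambda\in[-1,1)$. Thus every fixed connected undirected graph reaches consensus.

Now use the construction of Theorem 2 with $L=2$. Inequality (7) gives
$$y_k\ge0.873\,y_{k-1}+0.394\,y_{k-2},$$
so the disagreement is at least a positive constant times $1.2^k$. For $m=1$, the graphs are relabelings of the complete binary tree on seven nodes. For large $m$, the same growth occurs with all nontrivial eigenvalues as close to zero as desired.

For these gains $P\approx7.255$ and $\ell_1\approx1.162$, and $\ell_2>\ell_1$ by Lemma 1. Hence $\tau^*\approx6.09$, and no sequence with all intervals in $[\underline\tau,6]$ is universal. On the other hand, sampling once per period $P$, anywhere in a fixed window of length $1.16$, gives consensus on every sequence of rooted graphs.

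## VI. Conclusions and future work

For the PD protocol of [1], with intervals bounded above and away from zero, we characterized the sampling sequences that guarantee consensus under arbitrary connected switching. The necessary condition holds for all positive gains, and it is sufficient outside an explicit degenerate case. Such sequences exist exactly when the agents are underdamped, and they must contain intervals longer than three quarters of the damped period.

The destabilizing graphs depend on the sampling sequence and use large changes of degree. It remains open how the criterion changes under a bound on degree fluctuations, or when the graphs are drawn independently of the sampling. A second open problem is to remove the lower bound on the intervals.
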